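# Preconditioned Douglas-Rachford steps with memory: ergodic gap rates from the metric entropy of the test sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Bredies and Sun proved an ergodic rate of $\mathcal O(1/k)$ for the preconditioned Douglas-Rachford (PDR) iteration, measured by primal-dual gaps restricted to bounded test sets. We keep the PDR step but choose its starting points and the averaging weights from the history of the iteration. Suppose that the test sets lie in known convex sets with entropy numbers $\mathcal O(j^{-a})$ and $\mathcal O(j^{-b})$. Then $k$ steps give a gap of $\mathcal O(k^{-1-a-b})$, with a factor $\log k$ for each exponent equal to $1/2$. No smoothness, strong convexity or compactness of the coupling operator is needed, and the exponent is optimal for deterministic resolvent methods. For identity coupling, a dual ball and $a>1/2$, a converse holds for every bounded symmetric convex primal set: a uniform rate $\mathcal O(k^{-1-a})$ forces entropy numbers $\mathcal O(j^{-a})$ up to logarithms. The rates count PDR steps. Each starting point is the centroid of a log-concave density, and the cost of computing it is not included.

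**Keywords** Preconditioned Douglas-Rachford iteration · Primal-dual gap · Metric entropy · Wills functional · Oracle complexity · Total variation

## 1 Introduction

We ask how small a primal-dual gap can be guaranteed after $k$ preconditioned Douglas-Rachford (PDR) steps for the problem

$$\min_{x\in\operatorname{dom}\mathcal F}\ \max_{y\in\operatorname{dom}\mathcal G}\ \mathcal L(x,y),\qquad \mathcal L(x,y)=\langle\mathcal Kx,y\rangle+\mathcal F(x)-\mathcal G(y).\tag{1}$$

Here $X,Y$ are real Hilbert spaces, $\mathcal K:X\to Y$ is bounded and linear, and $\mathcal F,\mathcal G$ are proper, convex and lower semi-continuous. For nonempty bounded *test sets* $X_0\subset\operatorname{dom}\mathcal F$ and $Y_0\subset\operatorname{dom}\mathcal G$, accuracy is measured by

$$\mathfrak G_{X_0\times Y_0}(x,y)=\sup_{(x',y')\in X_0\times Y_0}\mathcal L(x,y')-\mathcal L(x',y).$$

The PDR iteration was introduced in [3]. By [2, Theorem 2], its ergodic sequence satisfies

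$$\mathfrak G_{X_0\times Y_0}(x^k_{\rm erg},y^k_{\rm erg})\le\frac{R^2}{2\sigma k},\qquad R=\sup_{u\in U}\|u-u^0\|_{\mathcal M},\tag{2}$$

where $\sigma$ is the step-size, $u^0$ the initial state, and $U$ a linear image of $X_0\times Y_0$ described in Section 2. That paper closes by asking whether PDR and its variants can be accelerated to $\mathcal O(1/k^2)$.

This was achieved in [4] under strong convexity. Without it, Halpern and fast Krasnoselskii-Mann variants give non-ergodic rates $\mathcal O(1/k)$ and, for each fixed problem, $o(1/k)$ [1, 21]. On Euclidean balls of high dimension, the order $1/k$ cannot be improved in general [19, 24].

The bound (2), however, sees only the radius of $U$. We show that the whole geometry of the test sets can be exploited if the PDR steps are started at suitable centroids and averaged with suitable weights.

- Theorem 1 replaces $R/\sqrt k$ by an effective radius of $U$. It holds for all bounded test sets, step-sizes and preconditioners covered by (2), and it contains the bound (2) up to an absolute factor.
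- Theorem 2 gives the rate $k^{-1-a-b}$ if $X_0$ and $Y_0$ lie in known convex sets with entropy numbers $\mathcal O(j^{-a})$ and $\mathcal O(j^{-b})$. Logarithms appear only at the exponent $1/2$. Away from that exponent, $a+b\ge1$ thus gives $\mathcal O(1/k^2)$ without strong convexity.
- Theorem 3 shows that this exponent is optimal for deterministic resolvent methods. If $\mathcal K=I$ and the dual set is a ball, it is optimal for *each* bounded symmetric convex primal set with entropy exponent at least $1/2$.

The closest earlier work that goes below $1/k$ uses special structure. Karmarkar, O'Carroll and Sidford [9] exploit Schatten norms of $\mathcal K$ on Euclidean balls. They count products with $\mathcal K$ and treat the composite terms as explicitly known. Gains from feasible sets smaller than the Euclidean ball were obtained for Lipschitz minimization in [5, 13], with $\ell^p$-balls as the main case. Loginov et al. [11] reach the exponent $2$ for monotone variational inequalities and saddle-point problems on the $\ell^1$-ball, using Steiner points. The Gaussian-width case of our estimate is a resolvent counterpart of their result. To our knowledge, the rate for general convex sets over the whole entropy scale is new, as is its converse.

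Our method combines several known ideas. Cuts through centroids go back to Levin and Newman [10, 18]. Centroids of log-concave posteriors and of inflated convex bodies are used in [7] and [8]. The averaging weights are accuracy certificates in the sense of [17]. The Wills functional as a measure of complexity, and its estimate by entropy and local Gaussian width, come from Mourtada [16]. The lower bounds use a chain construction as in [24] and an argument of Milman and Pisier [15].

Section 2 recalls the PDR step. Section 3 contains the method and the general estimate, and Section 4 derives the rates. Section 5 applies them to TV-regularized imaging, Section 6 proves optimality, and Section 7 discusses the limits of the results.

## 2 The Abstract Preconditioned Douglas-Rachford Step

Fix $\sigma>0$ and bounded self-adjoint operators $N_1\ge I$ on $X$ and $N_2\ge I$ on $Y$. On $Z=X\times Y$, put

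$$\mathcal N=\operatorname{diag}(N_1,N_2),\qquad \mathcal S(x,y)=\sigma(\mathcal K^*y,-\mathcal Kx),$$

and let $J$ apply $(I+\sigma\partial\mathcal F)^{-1}$ and $(I+\sigma\partial\mathcal G)^{-1}$ to the two components. The general PDR step [2, (9)] maps a state $u=(z,\bar z)\in Z\times Z$ to $u_+=(z_+,\bar z_+)$ by

$$\begin{cases}(\mathcal N+\mathcal S)z_+=(\mathcal N-I)z+\bar z,\\ z_{\rm test}=J(2z_+-\bar z),\\ \bar z_+=\bar z+z_{\rm test}-z_+.\end{cases}\tag{3}$$

The states carry the semi-inner product

$$\langle u,u'\rangle_{\mathcal M}=\langle(\mathcal N-I)z,z'\rangle+\langle\bar z,\bar z'\rangle.$$

Define $\Lambda z=(z,z+\mathcal Sz)$ and $U=\Lambda(X_0\times Y_0)$. Since $\mathcal S$ is skew-adjoint,

$$\|\Lambda z\|_{\mathcal M}^2=\langle\mathcal Nz,z\rangle+\|\mathcal Sz\|^2.\tag{4}$$

The following estimate is [2, Lemma 2]. We include the proof because we need it for arbitrary starting states.

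**Lemma 1** *For every state $u$ and every $z'=(x',y')\in\operatorname{dom}\mathcal F\times\operatorname{dom}\mathcal G$,*

$$\sigma\big[\mathcal L(x_{\rm test},y')-\mathcal L(x',y_{\rm test})\big]\le\langle u-u_+,u_+-\Lambda z'\rangle_{\mathcal M}.$$

*Proof* Put $d=\bar z-\bar z_+=z_+-z_{\rm test}$, $e=(\mathcal N-I)(z-z_+)$ and $h=z_+-z'$. The first line of (3) reads $z_++\mathcal Sz_+=\bar z+e$, so $2z_+-\bar z-z_{\rm test}=d+e-\mathcal Sz_+$. By the subgradient inequality, the left-hand side is at most

$$\langle\mathcal Sz',z_{\rm test}\rangle+\langle d+e-\mathcal Sz_+,z_{\rm test}-z'\rangle=\langle d+e-\mathcal Sh,h-d\rangle=\langle e,h\rangle+\langle d,h+\mathcal Sh-d-e\rangle.$$

Finally, $h+\mathcal Sh-d-e=\bar z_+-z'-\mathcal Sz'$. □

From now on, all geometric notions for states refer to $\langle\cdot,\cdot\rangle_{\mathcal M}$, and we drop the subscript. States at distance zero are identified, so finite-dimensional subspaces are Euclidean. Any representative may be inserted into (3).

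## 3 An Ergodic Convergence Rate for General Test Sets

Let $V$ be a nonempty bounded subset of a $d$-dimensional Euclidean space, and let $\xi$ be a standard Gaussian vector in that space. The *Gaussian width* and the *Wills functional* of $V$ are

$$w(V)=\mathbf E\sup_{v\in V}\langle\xi,v\rangle,$$

$$\mathcal W(V)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(u,V)^2/2}\,du=\mathbf E\sup_{v\in V}e^{\langle\xi,v\rangle-\|v\|^2/2}.$$

Both are monotone in $V$, invariant under translations, and independent of the ambient space. A *polytope* is the convex hull of a nonempty finite set.

**Definition 1** Let $A$ be a nonempty bounded subset of an inner product space and let $n>0$. A polytope $V$ and a number $r>0$ form an *$n$-admissible pair* for $A$ if

$$\log\mathcal W(V/r)\le n\qquad\text{and}\qquad\operatorname{dist}(u,V)\le r\sqrt n\quad\text{for all }u\in A.$$

The *effective radius* $\varrho_n(A)$ is the infimum of $r$ over all such pairs.

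Translating $V$ so that it contains $0$ shows that $\mathcal W(V/r)$ is non-increasing in $r$. Hence every $r>\varrho_n(A)$ occurs in an admissible pair. Moreover, $\varrho_n(A)$ is monotone in $A$ and non-increasing in $n$.

The method is given in Table 1. If the first $j-1$ steps were started at $u^1,\dots,u^{j-1}$ and had normalized residuals $\hat g_1,\dots,\hat g_{j-1}$, it uses the density

$$p_j(u)=\exp\Big(-\frac{\operatorname{dist}(u,V)^2}{2r^2}-\sum_{i<j}\Big[2+\frac{\langle\hat g_i,u-u^i\rangle}{r}\Big]_+\Big),\tag{5}$$

where $[t]_+=\max(t,0)$. The averaging weights minimize the continuous convex function

$$\Phi(\lambda)=\sup\Big\{\sum_{j=1}^k\lambda_j\langle g_j,u^j_+-u\rangle\ \Big|\ \operatorname{dist}(u,V)\le r\sqrt{k/6}\Big\}.\tag{6}$$

| **CPDR** Objective: | Solve (1) |
|---|---|
| Initialization: | $k\ge1$ number of steps, $\sigma>0$ step-size, $N_1,N_2\ge I$, $(V,r)$ a $k/6$-admissible pair for $U$ |
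| Iteration $j=1,\dots,k$: | $u^j=$ centroid of $p_j$ on $\operatorname{span}(V,\hat g_1,\dots,\hat g_{j-1})$, according to (5) |
| | $(u^j_+,z^j_{\rm test})=$ result of the PDR step (3) started at $u^j$ |
| | $g_j=u^j-u^j_+$; if $\lVert g_j\rVert=0$, return $z^k_{\rm erg}=z^j_{\rm test}$ |
| | $\hat g_j=g_j/\lVert g_j\rVert$ |
| Output: | $z^k_{\rm erg}=\sum_j\lambda_jz^j_{\rm test}$, where $\lambda$ minimizes (6) over the probability simplex |

Table 1: The centered preconditioned Douglas-Rachford method.

**Theorem 1** *Let $X_0\subset\operatorname{dom}\mathcal F$ and $Y_0\subset\operatorname{dom}\mathcal G$ be nonempty and bounded, and let $k\ge1$. If $(V,r)$ is $k/6$-admissible for $U$, then the output of CPDR satisfies*

$$\mathfrak G_{X_0\times Y_0}(z^k_{\rm erg})\le\frac{\Phi(\lambda)}{\sigma}\le\frac{9r^2}{4\sigma}.\tag{7}$$

*In particular, (7) can be achieved for every $r>\varrho_{k/6}(U)$.*

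We prepare the proof with two lemmas. In both, the method is assumed not to stop early.

**Lemma 2** *For every state $u$ with $\operatorname{dist}(u,V)\le r\sqrt{k/6}$, there is a $j\le k$ with $\langle\hat g_j,u^j-u\rangle<3r$.*

*Proof* Let $H=\operatorname{span}(V,\hat g_1,\dots,\hat g_k,u)$, let $d=\dim H$, and set

$$m_j=(2\pi r^2)^{-d/2}\int_Hp_j,\qquad j=1,\dots,k+1.$$

On $H$, the function $p_j$ is the product of its restriction to $\operatorname{span}(V,\hat g_1,\dots,\hat g_{j-1})$ and a centered Gaussian factor on the orthogonal complement. So $u^j$ is also the centroid of $p_j$ on $H$. Since $V$ is convex, $p_j$ is log-concave.

Grünbaum's inequality for log-concave densities [12, Lemma 5.12] states that a closed half-space containing the centroid carries at least the fraction $1/e$ of the mass. On the half-space $\{\langle\hat g_j,\cdot-u^j\rangle\ge0\}$ we have $p_{j+1}\le e^{-2}p_j$, and elsewhere $p_{j+1}\le p_j$. Therefore

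$$m_{j+1}\le\Big(1-\frac{1-e^{-2}}{e}\Big)m_j<e^{-3/8}m_j.$$

As $m_1=\mathcal W(V/r)\le e^{k/6}$, we obtain

$$m_{k+1}<e^{-5k/24}.\tag{8}$$

Now suppose that $\langle\hat g_j,u^j-u\rangle\ge3r$ for all $j$. Choose $v\in V$ with $\|u-v\|^2\le r^2k/6$. We bound the distance to $V$ by the distance to $v$ and substitute $u+r\xi$ for the integration variable. This gives

$$m_{k+1}\ge\mathbf E\exp\Big(-\frac{\|u-v\|^2}{2r^2}-\frac{\langle\xi,u-v\rangle}{r}-\sum_{j=1}^k[\langle\hat g_j,\xi\rangle-1]_+\Big).$$

Each $\langle\hat g_j,\xi\rangle$ is standard normal, so $\mathbf E[\langle\hat g_j,\xi\rangle-1]_+=0.083\ldots<1/8$. Jensen's inequality yields $m_{k+1}\ge e^{-k/12-k/8}=e^{-5k/24}$, which contradicts (8). □

**Lemma 3** *There is a probability vector $\lambda$ with $\Phi(\lambda)\le9r^2/4$.*

*Proof* Consider the affine functions

$$\varphi_j(u)=\langle g_j,u^j_+-u\rangle=\|g_j\|\langle\hat g_j,u^j-u\rangle-\|g_j\|^2$$

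on the convex set $D=\{u\mid\operatorname{dist}(u,V)\le r\sqrt{k/6}\}$. For each $u\in D$, Lemma 2 provides a $j$ with

$$\varphi_j(u)\le3r\|g_j\|-\|g_j\|^2\le9r^2/4.$$

Thus the convex set $(\varphi_1,\dots,\varphi_k)(D)\subset\mathbf R^k$ misses the open orthant $O=\{t\mid t_j>9r^2/4\text{ for all }j\}$.

By separation, there is a $\lambda\ne0$ with $\sum_j\lambda_j\varphi_j(u)\le\langle\lambda,t\rangle$ for all $u\in D$ and $t\in O$. This forces $\lambda\ge0$. Normalize $\lambda$ and take the infimum over $t\in O$. □

*Proof of Theorem 1.* If the method stops early, the gap is at most $0$ by Lemma 1. In that case we read $\lambda$ as the $j$-th unit vector, so that $\Phi(\lambda)=0$.

Otherwise, let $z'\in X_0\times Y_0$. The function $(x,y)\mapsto\mathcal L(x,y')-\mathcal L(x',y)$ is convex, and $\Lambda z'\in D$ by admissibility. Lemma 1 therefore gives

$$\sigma\big[\mathcal L(x^k_{\rm erg},y')-\mathcal L(x',y^k_{\rm erg})\big]\le\sum_j\lambda_j\varphi_j(\Lambda z')\le\Phi(\lambda).$$

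Since $\lambda$ minimizes $\Phi$, Lemma 3 completes the proof. □

*Remark 1* For $R>0$ as in (2), the pair $V=\{u^0\}$, $r=R\sqrt{6/k}$ is admissible. Then (7) is the bound (2) multiplied by $27$. The original iteration is itself a centroid method: if $V=\{u^0\}$ and the summands in (5) are replaced by $\langle g_i,u\rangle/r^2$, the centroid is $u^0-\sum_{i<j}g_i$, which means $u^{j+1}=u^j_+$.

## 4 Convergence Rates from Metric Entropy

The *entropy number* $e_j(A)$, $j\ge1$, is the infimum of all $\delta>0$ such that $2^{j-1}$ balls of radius $\delta$ cover $A$. The letter $C$ denotes absolute constants unless a dependence is indicated.

As in [2], we allow a scaling $\tau>0$. This means that CPDR is applied with $\tau\mathcal K$, $\mathcal G(\tau\,\cdot)$ and $Y_0/\tau$ in place of $\mathcal K$, $\mathcal G$ and $Y_0$, and the dual output is multiplied by $\tau$. The gap is unaffected.

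**Theorem 2** *Let the test sets satisfy $X_0\subset A$ and $Y_0\subset B$, where $A,B$ are bounded and convex. Let $L>0$ with $\|\mathcal K\|\le L$, let $I\le N_1,N_2\le\nu I$, and let $k\ge1$. Each of the following bounds is achieved by $k$ steps of scaled CPDR, with parameters $\sigma,\tau,V,r$ that do not depend on $\mathcal F$ and $\mathcal G$.*

*(i) If $r_A>\varrho_{k/12}(A)$ and $r_B>\varrho_{k/12}(B)$, then*

$$\mathfrak G_{X_0\times Y_0}(z^k_{\rm erg})\le\tfrac94(\nu+1)L\,r_Ar_B.$$

*(ii) If $N_1=N_2=I$ and $r_A,r_B,s_A,s_B$ exceed the values of $\varrho_{k/24}$ at $A,B,\mathcal KA,\mathcal K^*B$, respectively, then*

$$\mathfrak G_{X_0\times Y_0}(z^k_{\rm erg})\le\tfrac92\max(r_As_B,\ s_Ar_B).$$

*(iii) If $e_j(A)\le c_Aj^{-a}$ and $e_j(B)\le c_Bj^{-b}$ for all $j$, where $a,b\ge0$ and $c_A,c_B>0$, then*

$$\mathfrak G_{X_0\times Y_0}(z^k_{\rm erg})\le C_{a,b}\,\nu L\,c_Ac_B\,\frac{\log^\kappa(k+1)}{k^{1+a+b}},\tag{9}$$

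*where $\kappa\in\{0,1,2\}$ counts how many of $a,b$ equal $1/2$.*

*(iv) If $A$ or $B$ is relatively compact, then the gap is $o(1/k)$, uniformly in $\mathcal F$ and $\mathcal G$.*

The proof needs two rules of calculation for the effective radius and a comparison with classical quantities.

**Lemma 4** *For nonempty bounded sets $A,B$ and a bounded linear map $T$,*

$$\varrho_n(TA)\le\|T\|\varrho_n(A),\qquad\varrho_{2n}(A\times B)\le\max\big(\varrho_n(A),\varrho_n(B)\big).$$

*Proof* By homogeneity we may assume $\|T\|\le1$. It then suffices to show $\mathcal W(TV)\le\mathcal W(V)$ for polytopes $V$. Restrict $T$ to $\operatorname{span}V$ and let $T'=(I-T^*T)^{1/2}$. The map $v\mapsto(Tv,T'v)$ is an isometry. With independent standard Gaussian vectors $\xi,\xi'$, we therefore have

$$\mathcal W(V)=\mathbf E\sup_{v\in V}e^{\langle\xi,Tv\rangle-\|Tv\|^2/2}\,e^{\langle\xi',T'v\rangle-\|T'v\|^2/2}.$$

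Moving the expectation over $\xi'$ inside the supremum gives the lower bound $\mathcal W(TV)$.

For the second claim, note that both $\log\mathcal W$ and squared distances are additive on orthogonal products. □

**Lemma 5** *Let $A$ be nonempty, bounded and convex.*

*(i) For $n>0$, we have $\varrho_n(A)\le e_1(A)/\sqrt n$. If $A$ is finite-dimensional, then also $\varrho_n(A)\le w(A)/n$.*

*(ii) For integers $n\ge1$,*

$$\varrho_n(A)\le\frac Cn\sum_{j\le n}\frac{e_j(A)}{\sqrt j},\qquad\varrho_{3n}(A)\le\frac Cn\sum_{j\ge n}\frac{e_j(A)}{\sqrt j}.\tag{10}$$

*Proof* We use two known inequalities for bounded finite-dimensional sets $Q$. The first is due to McMullen and Vitale [14, 23], and the second to Dudley [20, Chapter 5]:

$$\log\mathcal W(Q)\le w(Q),\qquad w(Q)\le C\sum_{j\ge1}\frac{e_j(Q)}{\sqrt j}.\tag{11}$$

(i) For the first bound, take a single point for $V$. For the second, let $r>w(A)/n$ and let $V$ be the convex hull of a finite $r\sqrt n$-net in $A$. Then $(V,r)$ is admissible by (11).

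(ii) Given an integer $l\ge1$ and $\delta>e_l(A)$, cover $A$ by at most $2^{l-1}$ balls $B_i$ of radius $\delta$, each meeting $A$. Let $S$ consist of one point from each $A\cap B_i$, and put $V=\operatorname{conv}S$. Then $V\subset A$, and every point of $A$ is within $2\delta$ of $V$.

First take $l=n$. We have $e_j(S)\le e_j(A)$ for all $j$, and $e_j(S)=0$ for $j\ge n$. Hence

$$w(V)=w(S)\le C\sum_{j\le n}\frac{e_j(A)}{\sqrt j}.$$

By (11), the choice $r=\max(w(V)/n,\,2\delta/\sqrt n)$ is $n$-admissible. Let $\delta\downarrow e_n(A)$ and use $\sqrt n\,e_n(A)\le\sum_{j\le n}e_j(A)/\sqrt j$. This proves the first bound in (10).

Now take $l=2n$. The nonempty sets $V_i=V\cap B_i$ cover $V$ and satisfy $e_j(V_i)\le\min(\delta,e_j(A))$. Hence

$$w(V_i)\le\omega:=C\Big(\delta\sqrt n+\sum_{j>2n}\frac{e_j(A)}{\sqrt j}\Big).$$

By its definition, $\mathcal W$ is subadditive under unions. For $r=\max(\omega/n,\,2\delta/\sqrt n)$, we get

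$$\mathcal W(V/r)\le\sum_i\mathcal W(V_i/r)\le2^{2n}e^n\le e^{3n},$$

so $(V,r)$ is $3n$-admissible. Let $\delta\downarrow e_{2n}(A)$ and use $\sqrt n\,e_{2n}(A)\le\sqrt2\sum_{j=n}^{2n}e_j(A)/\sqrt j$. □

*Proof of Theorem 2.* (i) Choose $\tau=r_B/r_A$ and $\sigma=1/(\tau L)$. For the scaled problem, (4) gives $\|\Lambda\|^2\le\nu+1$. By Lemma 4,

$$\varrho_{k/6}\big(\Lambda(A\times B/\tau)\big)<r:=\sqrt{\nu+1}\,r_A.$$

Theorem 1 applies with $r^2/\sigma=(\nu+1)Lr_Ar_B$.

(ii) Choose $\sigma=r_A/s_B$ and $\sigma\tau^2=r_B/s_A$. Only $\bar z$ now contributes to the norm of a state, and the scaled test states are $(x+\sigma\mathcal K^*y,\ y/\tau-\sigma\tau\mathcal Kx)$. They lie in the image of

$$A\times\sigma\mathcal K^*B\times(B/\tau)\times\sigma\tau\mathcal KA$$

under the map $(x_1,x_2,y_1,y_2)\mapsto(x_1+x_2,y_1-y_2)$, whose norm is at most $\sqrt2$. By Lemma 4, Theorem 1 applies with $r=\sqrt2\max(r_A,\sigma s_B,r_B/\tau,\sigma\tau s_A)$. For this value, $r^2/\sigma=2\max(r_As_B,s_Ar_B)$.

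(iii) Use the first bound in (10) if $a\le1/2$ and the second if $a>1/2$, and use Lemma 5(i) for small $k$. This gives $\varrho_{k/12}(A)\le C_ac_Ak^{-1/2-a}$, with an extra factor $\log(k+1)$ if $a=1/2$. The same holds for $B$, so (9) follows from (i).

(iv) If $A$ is relatively compact, then $e_j(A)\to0$, and the first bound in (10) gives $\varrho_n(A)=o(n^{-1/2})$. Since $\varrho_n(B)=\mathcal O(n^{-1/2})$, the claim follows from (i). The case of $B$ is symmetric. □

*Remark 2* In (i), (iii) and (iv) we have $\sigma\tau=1/L$. The linear system in (3) is thus independent of $k$. The Richardson choice $N_1=2I-\mathcal K^*\mathcal K/L^2$, $N_2=I$ makes it explicit and has $\nu=2$.

*Remark 3* Let $A\subset L^2(0,1)$ be the set of functions whose supremum norm and total variation are at most $1$. Its elements are differences of uniformly bounded monotone functions, so $e_j(A)=\mathcal O(1/j)$ by [22, Theorem 2.7.5]. Hence (9) gives $\mathcal O(1/k^2)$ for every bounded $B$ and every bounded $\mathcal K$.

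Restarts carry the gain over to strongly convex problems, for which the rate in [4] is $\mathcal O(1/k^2)$.

**Corollary 1** *Let $\mathcal F$ be strongly convex with known modulus $\gamma>0$. Let $(x^*,y^*)$ be a saddle point with $y^*\in Y_0$ and $\|x^0-x^*\|\le R_0$ for known $x^0$ and $R_0>0$. Assume that $Y_0$ lies in a known convex set $B$ with $e_j(B)=\mathcal O(j^{-b})$, where $b\ge0$ and $b\ne1/2$. Then restarted CPDR finds, within $k$ steps, a point $x$ with*

$$\frac\gamma2\|x-x^*\|^2\le\sup_{y'\in Y_0}\mathcal L(x,y')-\mathcal L(x^*,y^*)=\mathcal O(k^{-2-2b}).$$

*Proof* The first inequality holds because $x^*$ minimizes the strongly convex function $\mathcal L(\cdot,y^*)$. The middle term is at most $\mathfrak G_{X_0\times Y_0}(x,y)$ whenever $x^*\in X_0$.

Put $R_l=2^{-l}R_0$ and suppose that $\|x^l-x^*\|\le R_l$. Apply (9) with $a=0$, where $A$ is the ball of radius $R_l$ about $x^l$ and $X_0=A\cap\operatorname{dom}\mathcal F$. After $\mathcal O(2^{l/(1+b)})$ steps, the gap is at most $\gamma R_l^2/8$. The primal output $x^{l+1}$ then satisfies $\|x^{l+1}-x^*\|\le R_{l+1}$. Summing the geometric series of step counts proves the claim. □

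## 5 TV-Regularized Problems

Let $X$ be the space of $m\times m$ images, $m\ge2$. As in [2, Section 4], $\nabla$ is the forward-difference gradient with Neumann boundary conditions, so that $\|\nabla\|\le\sqrt8$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of vector fields use the Euclidean length in each pixel. For $\alpha,\beta>0$, consider

$$P(x)=\mathcal F(x)+\alpha\|\nabla x\|_1,\qquad A_\beta=\{x\mid\|\nabla x\|_1+m|\operatorname{mean}x|\le\beta\}.$$

Minimizing $P$ is problem (1) with $\mathcal K=\nabla$ and $\mathcal G$ the indicator function of $Y_0=\{\|y\|_\infty\le\alpha\}$. The fidelity term is arbitrary, so $L^1$-TV denoising is included.

**Proposition 1** *If $P$ has a minimizer in $A_\beta$ and $I\le N_1,N_2\le\nu I$, then $k$ steps of scaled CPDR, with parameters independent of $\mathcal F$, achieve*

$$P(x^k_{\rm erg})-\min P\le C\nu\,\frac{\alpha\beta m\log m}{k^{3/2}}.$$

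*Proof* The left-hand side is at most the gap for $X_0=A_\beta\cap\operatorname{dom}\mathcal F$ and $Y_0$. We have $e_1(Y_0)\le\alpha m$. By Theorem 2(i) and Lemma 5(i), it suffices to prove $w(A_\beta)\le C\beta\log m$.

Let $\phi_{pq}$, $0\le p,q<m$, be the orthonormal cosine eigenbasis of $\nabla^*\nabla$. Its eigenvalues are

$$\theta_{pq}=4\sin^2\frac{\pi p}{2m}+4\sin^2\frac{\pi q}{2m}\ge\frac{4(p^2+q^2)}{m^2},$$

and every entry of $\nabla\phi_{pq}$ has square at most $4\theta_{pq}/m^2$. Hence each entry of $\eta=\nabla(\nabla^*\nabla)^\dagger\xi$ is a centered Gaussian variable with variance at most

$$\sum_{(p,q)\ne(0,0)}\frac1{p^2+q^2}\le C\log m.$$

There are $2m^2$ entries, so $\mathbf E\|\eta\|_\infty\le C\log m$. The claim now follows from the identity $\langle\xi,x\rangle=\langle\eta,\nabla x\rangle+\langle\xi,\phi_{00}\rangle\,m\operatorname{mean}x$. □

*Remark 4* For the test sets $A_\beta$ and $Y_0$, the right-hand side of (2) is at least $\alpha\beta m/(3k)$, whatever $\sigma$, $\tau$ and $u^0$ are. Indeed, symmetry gives

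$$R^2\ge\|y\|^2/\tau^2+\sigma^2\tau^2\|\nabla x\|^2\ge2\sigma\|y\|\|\nabla x\|$$

for all $x\in A_\beta$ and $y\in Y_0$. One may take $\|y\|=\alpha m$ and let $x$ be a spike of height $\beta/3$ in the first pixel. Proposition 1 thus improves the a priori bound for this class by a factor of order $\sqrt k/(\nu\log m)$.

## 6 Optimality of the Rates

### 6.1 Lower Bounds and a Converse

Let $X=Y=H$ and $\mathcal K=I$, and fix nonempty bounded convex sets $A,B\subset H$. We consider all problems (1) with a saddle point in $A\times B$, and use the test sets $A\cap\operatorname{dom}\mathcal F$ and $B\cap\operatorname{dom}\mathcal G$. Outside $\operatorname{dom}\mathcal F\times\operatorname{dom}\mathcal G$, the gap is $+\infty$.

A *deterministic resolvent method* knows $A$ and $B$. It makes $2k$ evaluations of resolvents of $\partial\mathcal F$ or $\partial\mathcal G$, at adaptively chosen points and with arbitrary step-sizes, and then returns a pair $(x,y)$. Let $\Delta_k(A,B)$ be the infimum of the worst-case gap over all such methods. Theorem 2 bounds $\Delta_k(A,B)$ from above.

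**Theorem 3** *(i) For all $a,b\ge0$ there are convex sets $A,B\subset\ell^2$ with $e_j(A)=\mathcal O(j^{-a})$ and $e_j(B)=\mathcal O(j^{-b})$ such that*

$$\Delta_k(A,B)\ge\frac{1}{(2k+2)(4k+3)^{a+b}}\qquad\text{for all }k\ge1.$$

*(ii) Let $B$ be the unit ball of $H$, let $A=-A$ be any nonempty bounded convex set, and let $a>1/2$. Then*

$$e_j(A)=\mathcal O(j^{-a})\ \Longrightarrow\ \Delta_k(A,B)=\mathcal O(k^{-1-a})\ \Longrightarrow\ e_j(A)=\mathcal O(j^{-a}\log^{2a}j).$$

*Consequently, if $a_*=\sup\{a\mid e_j(A)=\mathcal O(j^{-a})\}$ is at least $1/2$, then*

$$\sup\{s\mid\Delta_k(A,B)=\mathcal O(k^{-s})\}=1+a_*.$$

We first construct the hard problems and then relate their size to Gaussian widths. For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$ and $B_E$ its closed unit ball.

**Lemma 6** *If $\dim E=4k+3$, $P_EA\supset\rho_AB_E$ and $B\supset\rho_BB_E$, then $\Delta_k(A,B)\ge\rho_A\rho_B/(2k+2)$.*

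*Proof* For orthonormal vectors $v_0,\dots,v_{2k+1}\in E$, put $d_l=v_l-v_{l+1}$ and $c=\rho_A/\sqrt{2k+2}$. Let $\mathcal F$ and $\mathcal G$ be the indicator functions of

$$D_{\mathcal F}=\{x\mid\langle x,v_0\rangle=c,\ \langle x,d_l\rangle=0\text{ for }l=1,3,\dots,2k-1\},$$

$$D_{\mathcal G}=\operatorname{span}(d_0,d_2,\dots,d_{2k}).$$

For every step-size, their resolvents are

$$q\mapsto q+(c-\langle q,v_0\rangle)v_0-\frac12\sum_{l\text{ odd}}\langle q,d_l\rangle d_l,\qquad q\mapsto\frac12\sum_{l\text{ even}}\langle q,d_l\rangle d_l.$$

We choose the vectors while the method runs. Fix any unit vector $v_0\in E$. When the $t$-th query $q_t$ is made, choose a unit vector $v_t\in E$ orthogonal to $v_0,\dots,v_{t-1}$ and $q_1,\dots,q_t$. Treat the primal output $x$ as $q_{2k+1}$. There are at most $4k+2$ constraints, so these choices are possible. They ensure $\langle q_t,d_l\rangle=0$ for $l\ge t$. The $t$-th answer therefore depends only on $v_0,\dots,v_t$, and all answers agree with the final problem.

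Choose $x^*\in A$ with $P_Ex^*=c\sum_lv_l$. Then $x^*\in D_{\mathcal F}$ and $x^*\perp D_{\mathcal G}$, so $(x^*,0)\in A\times B$ is a saddle point. Moreover,

$$y'=\frac{\rho_B}{\sqrt{2k+2}}\sum_{l\text{ even}}d_l\in B\cap D_{\mathcal G}.$$

If the output $(x,y)$ lies in $D_{\mathcal F}\times D_{\mathcal G}$, then telescoping gives

$$\mathcal L(x,y')-\mathcal L(x^*,y)=\frac{\rho_B}{\sqrt{2k+2}}\langle x,v_0-v_{2k+1}\rangle=\frac{\rho_A\rho_B}{2k+2}.$$

Otherwise the gap is infinite. □

For a bounded symmetric convex set $Q$ with support function $h_Q$, define

$$\mu_n(Q)=\sup_{\dim E=n}\ \inf_{\theta\in E,\ \|\theta\|=1}h_Q(\theta),$$

with $\mu_n(Q)=0$ if $\dim H<n$. These numbers are monotone in $Q$ and non-increasing in $n$. If $0<\rho<\mu_n(Q)$, then $P_EQ\supset\rho B_E$ for some $n$-dimensional $E$.

The next lemma follows the proof of the Milman-Pisier inequality [15], with $\mu_n$ in place of volumes.

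**Lemma 7** *Every symmetric polytope $Q$ satisfies*

$$w(Q)\le C\sum_{n\ge1}\frac{\log(n+1)}{\sqrt n}\,\mu_n(Q).$$

*Proof* For a linear map $S$ from $\mathbf R^d$ into a normed space, put $\ell(S)=(\mathbf E\|S\xi\|^2)^{1/2}$. We use two facts about a linear map $T$ from an $n$-dimensional normed space $E$ into Euclidean $\mathbf R^d$.

(a) If $|\operatorname{tr}(TS)|\le\ell(S)$ for all $S:\mathbf R^d\to E$, then $\ell(T^*)\le C\log(n+1)$. This is Pisier's $K$-convexity estimate [20, Chapters 2 and 3].

(b) For each $j\ge1$, there is a subspace of $E$ of codimension less than $j$ on which $T$ has norm at most $C\ell(T^*)/\sqrt j$. This is the estimate of Pajor and Tomczak-Jaegermann [20, Chapter 5].

Identify $\operatorname{span}Q$ with $\mathbf R^d$, and let $E_Q$ be this space with the norm $h_Q$. For the identity $\mathrm{Id}:\mathbf R^d\to E_Q$ we have $w(Q)\le\ell(\mathrm{Id})$. By the Hahn-Banach theorem, there is a matrix $T$ with $\operatorname{tr}T=\ell(\mathrm{Id})$ and $|\operatorname{tr}(TS)|\le\ell(S)$ for all $S:\mathbf R^d\to E_Q$. If $s_1\ge\dots\ge s_d$ are the Euclidean singular values of $T$, then $w(Q)\le\sum_ns_n$.

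Fix $n\le d$, and choose an $n$-dimensional subspace $E$ on which $\|T\theta\|\ge s_n\|\theta\|$. Apply (a) and (b) to the restriction of $T$ to $(E,h_Q)$, with $j=\lceil n/2\rceil$. We obtain a subspace of dimension at least $n-j+1\ge j$ on which

$$s_n\|\theta\|\le\|T\theta\|\le C\frac{\log(n+1)}{\sqrt n}\,h_Q(\theta).$$

Hence $s_n\le Cn^{-1/2}\log(n+1)\,\mu_{\lceil n/2\rceil}(Q)$. Summation over $n$ finishes the proof. □

*Proof of Theorem 3.* (i) Take $A=\{x\mid\sum_jj^{2a}x_j^2\le1\}$, and define $B$ in the same way with $b$. The entropy estimates are the classical ones for diagonal operators [6, Section 1.3]. Apply Lemma 6 to the span of the first $4k+3$ coordinate vectors.

(ii) The first implication is (9) with $b=0$. In the proof of the second, constants may depend on $A$ and $a$. Lemma 6 gives $\mu_{4k+3}(A)\le(2k+2)\Delta_k(A,B)$, and therefore $\mu_n(A)\le Cn^{-a}$ for all $n$. Only this estimate is used below, so we may rescale $A$ to lie in the unit ball.

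Let $0<\delta<1$ and $n=\lceil\delta^{-1/a}\rceil$. Let $S$ be a finite $\delta$-separated subset of $A$ that lies in a ball of radius $2\delta$. The symmetric polytope $Q=\operatorname{conv}(S-S)$ is contained in $2A\cap4\delta B$, so $\mu_j(Q)\le\min(4\delta,Cj^{-a})$. Split the sum in Lemma 7 at $n$. Since $a>1/2$, we find

$$w(S)\le w(Q)\le C\big(\delta\sqrt n+n^{1/2-a}\big)\log(n+1)\le C\delta\sqrt n\log(n+1).$$

Sudakov's inequality [20, Chapter 5] states that $\delta\sqrt{\log|S|}\le Cw(S)$. It follows that $\log|S|\le Cn\log^2(n+1)$.

Taking $S$ maximal, we see that the part of $A$ in any ball of radius $2\delta$ is covered by $\exp(Cn\log^2(n+1))$ balls of radius $\delta$. Apply this successively for $\delta=2^{-1},\dots,2^{-l}$. Then $A$ is covered by $\exp(C2^{l/a}l^2)$ balls of radius $2^{-l}$, which means $e_j(A)=\mathcal O(j^{-a}\log^{2a}j)$.

For the last assertion, (9) shows that the supremum is at least $1+a_*$. A rate $\mathcal O(k^{-s})$ with $s>1+a_*\ge3/2$ would give $a_*\ge s-1$ by the second implication, which is impossible. □

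### 6.2 Schemes with Preset Coefficients

Relaxed, Halpern and inertial variants of PDR with preset coefficients cannot achieve (9) for $a+b>0$. They already fail on balls of dimensions two and one, where (9) holds for all $a$ and $b$.

**Proposition 2** *Let $X=\mathbf R^2$, $Y=\mathbf R$, $\mathcal Kx=x_2$, $\mathcal G=0$ and $u^0=\Lambda((1,0),0)$. Suppose that a scheme starts $k$ PDR steps at affine combinations of $u^0$ and earlier output states, and returns an affine combination of the test points. Assume that all coefficients and parameters are independent of $\mathcal F$. Then, for some $\mathcal F$ for which the origin is a saddle point, the gap over the unit balls intersected with the domains is at least $1/(2k)$.*

*Proof* Let $\mathcal F$ be the indicator function of the line spanned by $(\cos t,\sin t)$. Its resolvent is a matrix whose entries are trigonometric polynomials in $t$ of degree at most $2$. So the primal output $x(t)$ is a trigonometric polynomial of degree at most $2k$.

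For $t=0$, the state $u^0$ is a fixed point and $x(0)=(1,0)$. Since $x(t)$ lies on the line, $x_2(t)\cos t=x_1(t)\sin t$, and hence $x_2'(0)=1$. Bernstein's inequality $\max|x_2'|\le2k\max|x_2|$ gives a $t$ with $|x_2(t)|\ge1/(2k)$. Testing with $x'=0$ and $y'=\pm1$ shows that the gap is at least $|x_2(t)|$. □

## 7 Discussion and Conclusions

With starting points and weights chosen from the history, $k$ PDR steps give a gap governed by the effective radius of the test set. This yields the optimal exponent $1+a+b$ for convex sets with entropy exponents $a$ and $b$, with no further assumptions on $\mathcal F$, $\mathcal G$ or $\mathcal K$. For identity coupling and a dual ball, the entropy exponent of a symmetric primal set determines the best possible gap exponent as soon as it is at least $1/2$.

These results concern the number of PDR steps. CPDR needs the horizon $k$ and enclosing sets in advance, and it stores all residuals. It also computes centroids in spaces whose dimension may be exponential in $k$. We make no claim about running time.

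Three questions remain open here. We do not know whether the logarithms at the exponent $1/2$ are needed. We prove no converse for individual sets below that exponent. Finally, the lower bounds cover deterministic methods only.

## References

1. Boţ RI, Chenchene E, Fadili JM (2024) Fast Krasnoselskii-Mann method with overrelaxation and preconditioners. arXiv:2411.18574
2. Bredies K, Sun H (2014) Preconditioned Douglas-Rachford algorithms for TV and TGV regularized variational imaging problems. SFB-Report 2014-009, University of Graz
3. Bredies K, Sun H (2015) Preconditioned Douglas-Rachford splitting methods for convex-concave saddle-point problems. SIAM Journal on Numerical Analysis 53(1):421–444
4. Bredies K, Sun H (2016) Accelerated Douglas-Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282
5. Bullins B, Guzmán C, Martínez-Rubio D, Molina M (2026) The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687
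6. Carl B, Stephani I (1990) Entropy, Compactness and the Approximation of Operators. Cambridge University Press
7. Gilad-Bachrach R, Navot A, Tishby N (2004) Bayes and Tukey meet at the center point. Proceedings of COLT 2004
8. Gollapudi S, Guruganesh G, Kollias K, Manurangsi P, Paes Leme R, Schneider J (2021) Contextual recommendations and low-regret cutting-plane algorithms. Advances in Neural Information Processing Systems 34
9. Karmarkar I, O'Carroll L, Sidford A (2025) Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426
10. Levin AYu (1965) On an algorithm for the minimization of convex functions. Soviet Mathematics Doklady 6:286–290
11. Loginov T, Gasnikov A, Dorn Y, Shestakov A, Tupitsa N, Osmanov O, Dvinskikh D (2026) The complexity of convex optimization with mismatched geometry. arXiv:2609.32910
12. Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms 30(3):307–358
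13. Martínez-Rubio D, Guzmán C (2026) Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701
14. McMullen P (1991) Inequalities between intrinsic volumes. Monatshefte für Mathematik 111:47–53
15. Milman VD, Pisier G (1987) Gaussian processes and mixed volumes. Annals of Probability 15(1):292–304
16. Mourtada J (2023) Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279
17. Nemirovski A, Onn S, Rothblum UG (2010) Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research 35(1):52–78
18. Newman DJ (1965) Location of the maximum on unimodal surfaces. Journal of the ACM 12(3):395–398
19. Ouyang Y, Xu Y (2021) Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming 185:1–35
20. Pisier G (1989) The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press
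21. Sun D, Yuan Y, Zhang G, Zhao X (2024) Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618
22. van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer
23. Vitale RA (1996) The Wills functional and Gaussian processes. Annals of Probability 24(4):2172–2178
24. Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29
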